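# Optimal bandwidth matrices for kernel density estimation: near-linear time in the plane and a conditional barrier in higher dimensions

Claude

*Autonomous unpublished manuscript*

Fast summation evaluates a Gaussian bandwidth selection criterion at one bandwidth in near-linear time, in any fixed dimension. We ask whether an optimal *full bandwidth matrix* can be found as quickly. In the plane it can. We give a selector that uses $N(\log N)^{O(1)}$ operations on $N$ observations. For every square-integrable density, the ratio of its mean integrated squared error (MISE) to that of the best positive definite matrix tends to one in probability. In fixed dimension $d$ the same guarantee costs at most $N^d(\log N)^{O(1)}$ operations. We then show that the exponent must grow almost linearly with $d$, assuming that worst-case bounded distance decoding of lattices needs exponential quantum time. Under this assumption, for all large $d$, no selector running in time $N^{cd/\log d}$ comes even within a factor $N^{1/(2d)}$ of the optimal MISE for every compactly supported Hölder continuous density. The same bound applies to arbitrary density estimators when both fitting and evaluation are counted.

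## 1. INTRODUCTION

A kernel density estimate is only as fast as the choice of its bandwidth. Raykar and Duraiswami [2005] reduced the cost of each step of the univariate plug-in rule of [Sheather and Jones 1991] from quadratic to linear, and proposed extending the method to several dimensions. There the bandwidth is a matrix, and the orientation of the kernel must be chosen along with its widths. The summation does extend. What is unclear is whether *optimal selection* remains near-linear.

We use the standard of [Stone 1984]: a selector should asymptotically match the best bandwidth without smoothness assumptions. Our results are as follows.

1. In the plane, an asymptotically MISE-optimal bandwidth matrix can be selected in near-linear time for every square-integrable density (Theorem 5.1).
2. In any fixed dimension $d$, the exponent $d$ suffices, up to logarithmic factors (Theorem 4.1).
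3. If bounded distance decoding needs exponential quantum time, then for large $d$ the exponent is at least $cd/\log d$ (Theorem 6.1). This holds for compactly supported Hölder continuous densities, allows a loss of $N^{1/(2d)}$ in the error, and covers estimators that do not use kernels.

Under the lattice assumption, the exponent of optimal bandwidth selection is thus determined up to a factor $O(\log d)$. The data contain enough information to find the best matrix, and each candidate can be scored in near-linear time, but no fast algorithm finds a good one. To our knowledge neither the planar guarantee nor a lower bound of this kind in fixed dimension was known.

In § 2 and § 3 we collect facts about the estimator and about density functionals. § 4 reviews existing selectors and treats general $d$. § 5 gives the planar algorithm. § 6 and § 7 prove the lower bound, and § 8 applies it to projection pursuit. § 9 concludes. Two routine derivations are in the appendices.

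## 2. KERNEL DENSITY ESTIMATION

Let $X_1,\dots,X_N$ be independent with density $f\in L^2(\mathbf R^d)$. For a positive definite matrix $H$ put

$$\widehat f_H(x)=\frac1N\sum_{i=1}^N K_H(x-X_i),\qquad K_H(x)=(\det H)^{-1/2}e^{-\pi x^TH^{-1}x}.$$

With the convention $\mathcal Fg(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$, the transform of $K_H$ is $k_H(\xi)=e^{-\pi\xi^TH\xi}$. Note that $k_Hk_{H'}=k_{H+H'}$.

The dimension $d$ is fixed throughout. We write $L=\lceil\log_2N\rceil$, and $\widetilde O$ hides powers of $L$. In § 2 to § 5, $N$ is large and the constants in error bounds may depend on $f$.

### 2.1 Computational complexity

Our upper bounds count arithmetic operations, including floors and elementary functions. The following is the fast Gauss transform [Greengard and Strain 1991], in the Taylor form used by [Raykar and Duraiswami 2005].

**LEMMA 2.1.** *If $N^{-3}I\preceq H\preceq 8I$, the average of $K_H(x_i-x_j)$ over the pairs $i\ne j$ of at most $N$ points can be computed within $N^{-3}$ in $\widetilde O(N)$ operations.*

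PROOF. Apply $H^{-1/2}$ and sort the points into unit cells. A target $y$ may ignore all cells farther than $C\sqrt L$. For a source $c+u$ in a remaining cell with center $c$,

$$e^{-\pi|y-c-u|^2}=e^{-\pi|y-c|^2}e^{-\pi|u|^2}e^{2\pi u\cdot(y-c)}.$$

Truncating the last factor at degree $O(L)$ gives any prescribed inverse polynomial error. Each occupied cell then stores $O(L^d)$ moments, and each target visits $O(L^{d/2})$ cells. □

These averages have Lipschitz constants $N^{O(1)}$, and our algorithms tolerate errors $O(N^{-3})$ in them. On bounded data the algorithms therefore need only $O(\log N)$-bit arithmetic. Their running times then also hold for bit operations, which is what the lower bound counts.

### 2.2 Performance

Let $M(H)=E\|\widehat f_H-f\|_2^2$ and $M^*=\inf_HM(H)$. A selector $\widehat H$ is judged by the random variable $M(\widehat H)$. Put $R=\int f^2$ and $d\nu=|\mathcal Ff|^2d\xi$, and define

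$$V(H)=\frac{\|k_H\|_2^2}{N}=\frac{2^{-d/2}}{N\sqrt{\det H}},\qquad B(H)=\int(1-k_H)^2d\nu,\qquad A=V+B.$$

Plancherel's theorem gives $M(H)=A(H)-N^{-1}\int k_H^2\,d\nu$, so $0\le A-M\le R/N$. Let $A^*=\inf A$. The next lemma is proved in § 10.

**LEMMA 2.2.**

*(a) If $H\preceq tH'$ with $t\ge1$, then $B(H)\le t^2B(H')$. If $t^{-1}H'\preceq H\preceq tH'$ with $t=1+O(1/L)$, then $A(H)\le(1+O(1/L))A(H')$.*

*(b) $A^*\to0$ and $A^*\ge cN^{-4/(d+4)}$.*

*(c) If $A(H)\le2A^*$, then $H\preceq I/4$ and $\det H\ge N^{-2}$.*

By (b), any $H$ with $A(H)\le(1+O(1/L))A^*$ also has $M(H)\le(1+O(1/L))M^*$.

## 3. ESTIMATION OF DENSITY FUNCTIONALS

We need functionals of the form $\Phi(w)=\int w\,d\nu$, where $w$ is a linear combination of functions $k_H$. Let $\check w$ be the same combination of the kernels $K_H$. Split the sample into $2L^2+1$ blocks of equal size, discarding the remainder. Let $U_t(w)$ be the average of $\check w(X_i-X_j)$ over the pairs $i\neq j$ in block $t$. This is an unbiased estimate of $\Phi(w)$. Its error is bounded in § 11 as follows.

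**LEMMA 3.1.** *Fix a nonrandom family of $N^{O(1)}$ such functions, and put $\sigma(w)=L^2\|w\|_2/N$. With probability tending to one, every $w$ in the family satisfies*

$$|U_t(w)-\Phi(w)|\le C\Big(\sigma(w)+\sqrt{\sigma(w)\,\Phi(|w|)}\Big)\tag{1}$$

*for a majority of the blocks $t$.*

## 4. MISE OPTIMAL BANDWIDTH SELECTION

### 4.1 Brief review of different methods

Stone [1984] proved that cross-validation over diagonal bandwidths is asymptotically optimal when the density and its one-dimensional marginals are bounded. For full matrices, the theory of plug-in and cross-validation selectors in [Wand and Jones 1994; Duong and Hazelton 2005; Chacón and Duong 2010] assumes several derivatives. Binning and the FFT accelerate the evaluation of the criterion [Gramacki and Gramacki 2017], but do not guarantee that its global minimum is found. Subsampling methods [Barreiro-Ures et al. 2021] extrapolate by a power law that again needs smoothness.

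Without smoothness the best kernel can have an aspect ratio polynomial in $N$. There are then polynomially many essentially different orientations.

### 4.2 Selection from a list

The block cross-validation score $V(H)+U_t(k_H^2-2k_H)$ has mean $A(H)-R$. In a *match* between two matrices, the one with the smaller score in a majority of blocks wins. Here and below, ties are broken by a fixed order. A match costs $\widetilde O(N)$.

**LEMMA 4.1.** *Fix a nonrandom family of $N^{O(1)}$ matrices with eigenvalues in $[N^{-3},4]$. With probability tending to one, for every list drawn from the family, the winner of a balanced knockout tournament minimizes $A$ over the list up to a factor $1+O(1/L)$.*

PROOF. Suppose $A(H)\ge(1+L^{-2})A(H')$, and take $w=(1-k_H)^2-(1-k_{H'})^2$. Then $\Phi(|w|)\le2A(H)$. Since $|w|\le2(k_H+k_{H'})$, we also have $\|w\|_2^2\le CNA(H)$. By Lemma 2.2(b),

$$\sigma(w)\le CL^2N^{-d/(2d+8)}A(H).$$

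The error in Eq. 1 and the numerical error are both $o(A(H)/L^2)$, so $H'$ wins. Each of the $O(L)$ rounds therefore increases the smallest remaining value of $A$ by a factor at most $1+L^{-2}$. □

### 4.3 Exhaustive search

**THEOREM 4.1.** *For each fixed $d$ there is a selector using $\widetilde O(N^d)$ operations such that, for every density $f\in L^2(\mathbf R^d)$, $M(\widehat H)\le(1+O(1/\log N))M^*$ with probability tending to one.*

PROOF. By Lemma 2.2, some $H$ with $A(H)\le(1+O(1/L))A^*$ has eigenvalues $h_i^2$, where the $h_i\le1$ are powers of $2^{-1/L}$ and $\prod h_i\ge1/N$. Write $H^{-1}=T^TT$, where the rows of $T$ are $u_i/h_i$ for orthonormal eigenvectors $u_i$.

Move each $u_i$ to an $(h_i/L)$-net of the sphere. This changes $T$ by at most $\sqrt d/L$ in norm. Since $|Tx|\ge|x|$, it changes $H$ by a factor $1+O(1/L)$ in the sense of Lemma 2.2(a).

There are $\widetilde O(1)$ choices of the $h_i$. For each there are $O(\prod_i(L/h_i)^{d-1})=\widetilde O(N^{d-1})$ choices of net points. Discard the choices that do not give eigenvalues in $[N^{-3},4]$, and apply Lemma 4.1. □

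## 5. FAST BANDWIDTH SELECTION IN THE PLANE

Exhaustive search is quadratic when $d=2$. We now remove the factor that comes from the orientations.

**THEOREM 5.1.** *For $d=2$ there is a selector using $\widetilde O(N)$ operations such that, for every density $f\in L^2(\mathbf R^2)$, $M(\widehat H)\le(1+O(1/\log N))M^*$ with probability tending to one.*

The selector starts with a round kernel and repeatedly doubles its length, retaining a few orientations each time. The tree search resembles the search for large Fourier coefficients in [Kushilevitz and Mansour 1993]. The main issue is to find a score for which only a few orientations can look promising.

### 5.1 A score for orientations

For $a\ge h$ let $H(a,h,\theta)$ have eigenvalue $a^2$ along $u_\theta=(\cos\theta,\sin\theta)$ and eigenvalue $h^2$ across it. Rotating $\xi$ through an angle $\psi$ changes $|H^{1/2}\xi|$ by at most $a|\psi||\xi|$, and $|H^{1/2}\xi|\ge h|\xi|$. Hence

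$$H(a,h,\theta+\psi)\preceq(1+a|\psi|/h)^2H(a,h,\theta).\tag{2}$$

For a given $h$ write $k_\circ=k_{h^2I}$, put $\tau=L^{-5}$, and define

$$w_H=k_H(1-k_\circ)^2-\tau(1-k_H)^2,\qquad S(H)=\Phi(w_H).$$

The first term rewards fine detail that the elongated kernel preserves. The second penalizes its bias. We use $U_t(w_H+\tau)$ as the block score. The added constant cancels in comparisons, and Lemma 2.1 applies because $w_H+\tau$ is a combination of four Gaussians.

### 5.2 The algorithm

Let $W=L^{24}$. At level $\ell$, divide $[0,\pi)$ into $2^{\ell+2}$ equal arcs. An arc with midpoint $\theta$ represents the matrix $H(2^\ell h,h,\theta)$. For each $h=2^{-i/L}$, $0\le i\le L^2$, start with the four arcs of level 0 and repeat the following while $2^\ell h\le1$.

1. Compare all pairs of current arcs. The one with the larger block score in a majority of blocks beats the other.
2. Discard every arc beaten by more than $W$ others.
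3. For each surviving arc, add to a list the matrices $H(2^{\ell+j/L}h,h,\theta)$, for $0\le j<L$ and $L$ equally spaced angles $\theta$ in the arc.
4. Pass both halves of each surviving arc to level $\ell+1$.

Finally, return the winner of the tournament of § 4.2 on the whole list.

### 5.3 Computational complexity

If $m$ arcs survive, the comparisons among them produce $m(m-1)/2\le mW$ defeats. Thus $m\le2W+1$. There are $O(L^3)$ pairs $(h,\ell)$, so only $\widetilde O(1)$ matrices are ever scored. The total cost is $\widetilde O(N)$.

### 5.4 Error bounds

We prove Theorem 5.1. The matrices that the algorithm could examine form a nonrandom family of polynomial size. We may therefore assume the conclusions of Lemmas 3.1 and 4.1 for all its comparisons.

*5.4.1 Choosing the short axis.* Let $A_h$ be the infimum of $A$ over matrices with smaller eigenvalue $h^2$. By Lemma 2.2, some grid value $h\ge1/N$ has $A_h\le(1+O(1/L))A^*$. Keep doubling $h$ as long as $A_{2h}\le A_h+A^*/L^2$. During the first $L$ steps $A_h$ stays below $2A^*$, which forces $h\le1/2$. The process therefore stops within $L$ steps, at a grid value with

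$$A_h\le(1+O(1/L))A^*,\qquad A_{2h}>A_h+A^*/L^2.$$

Fix this $h$. By Lemma 2.2(c) and compactness, $A_h$ is attained at some $H_*=H(a_*,h,\theta_*)$ with $a_*\le1/2$.

The matrix $H_*+3h^2I$ has smaller eigenvalue $(2h)^2$, and a smaller value of $V$ than $H_*$. Hence $B(H_*+3h^2I)>B(H_*)+A^*/L^2$. Since $B(H_*)\le2A^*$, the square roots of these two values of $B$ differ by at least $\sqrt{A^*}/(4L^2)$. On the other hand,

$$1-k_{H_*}k_\circ^3\le(1-k_{H_*})+3k_{H_*}(1-k_\circ).$$

The triangle inequality in $L^2(\nu)$ now gives

$$\int k_{H_*}^2(1-k_\circ)^2d\nu\ge\frac{A^*}{144L^4}.\tag{3}$$

*5.4.2 The correct arc has a large score.* Fix a level with $2^\ell h\le a_*$, and let $H_\ell$ represent the arc containing $\theta_*$. By Eq. 2, $H_\ell\preceq(1+\pi/8)^2H_*\preceq2H_*$. Hence $k_{H_\ell}\ge k_{H_*}^2$ and $B(H_\ell)\le8A^*$. By Eq. 3,

$$S(H_\ell)\ge\frac{A^*}{144L^4}-8\tau A^*\ge\frac{A^*}{200L^4}.\tag{4}$$

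*5.4.3 Few arcs have a large score.* Let $H=H(2^\ell h,h,\theta)$ and $x=\pi\xi^TH\xi$. We have $e^x(1-e^{-x})^2\ge x^2$ and $1-k_\circ(\xi)\le\pi h^2|\xi|^2$. Thus $w_H(\xi)>0$ implies $\xi^TH\xi<\tau^{-1/2}h^2|\xi|^2$, and therefore

$$|\xi\cdot u_\theta|<\tau^{-1/4}2^{-\ell}|\xi|.$$

For a given $\xi$, at most $5\tau^{-1/4}$ midpoints of level $\ell$ satisfy this. Also $w_H\le(1-k_\circ)^2$, whose integral is $B(h^2I)\le B(H_*)\le2A^*$. Summing over all arcs of the level,

$$\sum_H\max(S(H),0)\le10\tau^{-1/4}A^*.$$

By Eq. 4, at most $4000L^{21/4}\le W$ arcs have $S(H)\ge S(H_\ell)/2$.

*5.4.4 The other arcs lose.* Nothing is discarded unless $2^{\ell+2}>W$, so assume this. Let $S(H)<S(H_\ell)/2$, and put $w=w_{H_\ell}-w_H$. Then $\Delta=\Phi(w)\ge A^*/(400L^4)$.

Since $|w_H|\le2(1-k_\circ)^2-w_H$, and likewise for $H_\ell$,

$$\Phi(|w|)\le8A^*-S(H)-S(H_\ell)\le8A^*+\Delta\le CL^4\Delta.$$

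Next, $|w|\le3(k_H+k_{H_\ell})$ gives $\|w\|_2\le C2^{-\ell/2}/h$. Moreover $1/(Nh)\le1/(Na_*h)=2V(H_*)\le4A^*$. Hence

$$\sigma(w)\le CL^22^{-\ell/2}A^*\le CL^{-6}\Delta.$$

The error in Eq. 1 is thus $O(\Delta/L)$, and the numerical error is $o(\Delta)$. So $H_\ell$ beats $H$.

It follows that the arc containing $\theta_*$ survives at every level with $2^\ell h\le a_*$. At the last such level, step 3 lists a matrix within a factor $1+O(1/L)$ of $H_*$, by Eq. 2. Lemmas 2.2(a) and 4.1 complete the proof. □

## 6. THE BARRIER IN HIGHER DIMENSIONS

### 6.1 Statement

Let $\lambda_1(\Lambda)$ be the length of a shortest nonzero vector of a full-rank lattice $\Lambda\subset\mathbf R^n$. In *bounded distance decoding*, $\gamma$-BDD, we are given a basis of $\Lambda$, a target $t$ and a number $\rho$ such that

$$\operatorname{dist}(t,\Lambda)\le\rho\le\lambda_1(\Lambda)/\gamma.$$

We must find the closest lattice vector with probability at least $2/3$. As usual, the input is rational and has length polynomial in $n$.

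**Hypothesis (L).** *There is $c_0>0$ such that, for every constant $\gamma>2$, no quantum algorithm solves $\gamma$-BDD in time $O(2^{c_0n})$.*

The problem becomes easier as $\gamma$ grows. So (L) follows from the usual conjecture of lattice cryptography that exponential time is needed even for $\gamma=n$.

From now on algorithms may be randomized, read binary digits of the observations, and are charged for bit operations. A selector returns a rational matrix. A general estimator returns a circuit that computes $\widehat f(x)$ from finitely many digits of $x$, so its running time also bounds the cost of one evaluation.

**THEOREM 6.1.** *There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$ and $\alpha\ge1$. Suppose that an algorithm runs in time $O(N^\alpha)$ and is either*

*(a) a selector with $M(\widehat H)\le N^{1/(2d)}M^*$, or*

*(b) an estimator with $\|\widehat f-f\|_2^2\le N^{1/(2d)}M^*$,*

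*with probability tending to one for each compactly supported Hölder continuous density $f$ on $\mathbf R^d$. Then a quantum algorithm solves $4d$-BDD in time $O(2^{C\alpha n(\log d)/d})$. In particular, (L) implies $\alpha\ge c_0d/(C\log d)$.*

The convergence is not assumed to be uniform in $f$.

### 6.2 Earlier work

The hardness results for kernel computations in [Backurs et al. 2017; Shah et al. 2025] concern worst-case point sets whose dimension grows with $N$. Densities with a hidden period were linked to lattices by Regev [2004], with frequencies far too high for a kernel estimate to resolve. The lower bounds for learning Gaussian mixtures in [Bruna et al. 2021; Gupte et al. 2022] let the dimension grow. We need a constant dimension, together with a frequency that a kernel estimate can resolve from the same sample.

Our reduction alternates decoding with quantum sampling, as in [Regev 2009], and uses the Fourier description of dual samples from [Aharonov and Regev 2005]. Random sublattices appear in [Khot 2005], towers of lattices in [Becker et al. 2014], and general quotient groups in [Gama et al. 2016]. Exponential-time lattice reductions are studied in [Brakerski et al. 2021; Aggarwal et al. 2023]. The new step is to run Regev's iteration along a random tower whose quotients have constant rank and size $2^{O(n)}$, accepting an exponentially weak signal.

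### 6.3 A hidden frequency

For a large prime $p$, call $(\omega,b)$ *admissible* if

$$\omega\in\mathbf Z^d\cap[p/8,3p/8]^d,\qquad p^{-1/d}\le b\le p^{-1/(4d)}.$$

A *frequency finder* is an algorithm that receives $p$ and $p^3$ independent points with density $1+b\cos(2\pi\omega\cdot x)$ on the torus $[0,1)^d$. For all large $p$ and all admissible pairs, it must return $\omega$ with probability at least $1/3$.

We show that the algorithm of Theorem 6.1 gives a frequency finder with running time $p^{O(\alpha)}$, where the constant in the exponent is absolute. Theorem 7.1 then completes the proof.

All the continuous densities sampled below have Lipschitz constants $p^{O(d)}$. Computing $O(d\log p)$ digits of a sample and drawing the others by fair coins changes the joint law of the samples by $o(1)$ in total variation. We do this without further comment.

### 6.4 Densities that contain the frequency

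Let $f_0$ be the fourfold convolution of the uniform density on $[-\frac12,\frac12]^d$. It vanishes outside $Q=[-2,2)^d$, has two square-integrable derivatives, and satisfies $\sum_{j\in\mathbf Z^d}f_0(x+j)=1$. A torus point $x$ with density $q$ is converted to a point with density $f_0q$ by moving it to $x+j$ with probability $f_0(x+j)$.

A *background* is a finite sum $g=\sum c_j\cos(2\pi\omega_j\cdot x)$ with nonzero $\omega_j\in\mathbf Z^d$, rational $c_j$, and $\sum|c_j|<1/2$. Define

$$f_{g,\omega,b}(x)=f_0(x)\Big(1+g(x)+\frac b2\cos(2\pi\omega\cdot x)\Big).$$

A frequency finder can sample this density by mixing its input in equal proportions with points from $1+2g$. We set $N=p^2$ and assume $d\ge13$.

**LEMMA 6.1.** *For each background $g$ there is $C_g$ such that $f_{g,\omega,b}$ has $A^*\le C_gp^{-4/(d+4)}$ for all admissible pairs.*

PROOF. Put $h=p^{-1/(d+4)}$. Let $H$ have eigenvalue $(h/p)^2$ along $\omega$ and eigenvalue $h^2$ on its orthogonal complement. Then $V(H)\le p/(Nh^d)=h^4$.

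The transform of the density is the sum of $\mathcal F(f_0(1+g))(\xi)$ and the two terms $\frac b4\mathcal Ff_0(\xi\mp\omega)$. If $\xi=\zeta$ or $\xi=\zeta\pm\omega$, then

$$1-k_H(\xi)\le\pi\xi^TH\xi\le2\pi h^2(d+|\zeta|^2).$$

Both $f_0$ and $f_0(1+g)$ have two square-integrable derivatives, so $B(H)=O(h^4)$ with a constant depending only on $d$ and $g$. □

Write $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and put $c_d=4^{-d}/400$.

**LEMMA 6.2.** *Given $g$ and a circuit $\widehat f$ with*

$$\|\widehat f-f_{g,\omega,b}\|_Q^2\le c_dp^{-2/d},\tag{5}$$

*where $(\omega,b)$ is admissible, we can recover $\omega$ with probability $1-o(1)$ from $O(p^2)$ evaluations of $\widehat f$.*

PROOF. For $x$ in the torus, sum $\widehat f$ over the $4^d$ integer translates of $x$ in $Q$. Clip the sum to $[0,2]$ and subtract $1+g(x)$. The resulting function $r$ satisfies $|r|\le2$. By Cauchy–Schwarz it is within $2^d\sqrt{c_d}\,p^{-1/d}\le b/20$ of $\frac b2\cos(2\pi\omega\cdot x)$ in $L^2$.

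Let $r_j$, $j\in\mathbf Z^d$, be its Fourier coefficients. For $x$ uniform on the torus and $s$ uniform on $[0,1)$,

$$E\big[r(x)\,r(x+se_i)\cos(2\pi ms)\big]=\sum_{j:\,j_i=m}|r_j|^2,$$

where $e_i$ is the $i$th coordinate vector. This is at least $b^2/25$ if $m=\omega_i$. It is at most $b^2/400$ for every other $m\in\{1,\dots,p\}$. Since $pb^4\ge p^{1-4/d}$, Hoeffding's inequality shows that $p$ trials for each $(i,m)$ distinguish these cases simultaneously. □

### 6.5 From pointwise to uniform accuracy

In both cases of Theorem 6.1 we obtain an estimator that uses at most $2N$ observations, runs in time $N^{O(\alpha)}$, and satisfies

$$\Pr\big[\|\widehat f-f\|_Q^2\le20N^{1/(2d)}M^*\big]\ge3/4\tag{6}$$

for each $f$ in the class and all large $N$. In case (b) this is immediate. In case (a), form the kernel estimate with bandwidth $\widehat H$ on $N$ fresh observations. By Markov's inequality its squared error is at most $9M(\widehat H)$ with probability at least $8/9$. Since $\widehat H$ has $O(N^\alpha)$ digits, a circuit of size $N^{O(\alpha)}$ approximates this estimate within $1/N$ in $L^2(Q)$.

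Call a background $g$ *good* if, for all large $p$ and all admissible pairs, this estimator achieves Eq. 5 on samples from $f_{g,\omega,b}$ with probability at least $1/2$.

**LEMMA 6.3.** *A good background exists.*

PROOF. We use a gliding hump argument. Suppose that no background is good, and start with $g_0=0$ and $N_0=1$. Given $g_{j-1}$, there are arbitrarily large primes $p_j$ and admissible $(\omega_j,b_j)$ such that Eq. 5 has probability below $1/2$ for $F_j=f_{g_{j-1},\omega_j,b_j}$. Since $4/(d+4)>3/d$, we can take $p_j$ so large that

$$C_{g_{j-1}}\,p_j^{1/d-4/(d+4)}\le p_j^{-2/d}/j,\qquad p_j^{-1/(8d)}\le2^{-j-1}N_{j-1}^{-2}.$$

Put $N_j=p_j^2$. Choose a rational $c_j\in(0,b_j/2]$ within $N_j^{-2}$ of $b_j/2$, and set $g_j=g_{j-1}+c_j\cos(2\pi\omega_j\cdot x)$. Each $g_j$ is a background because $\sum c_j\le1/4$.

Let $f=f_0(1+\lim g_j)$. This is a compactly supported density. It is Hölder continuous with exponent $1/(8d)$, because $\sum c_j|\omega_j|^{1/(8d)}<\infty$. Also $|f-F_j|\le2N_j^{-2}f_0$. Thus $\|f-F_j\|_2\le2N_j^{-2}$, and samples of size $2N_j$ from $f$ and $F_j$ are at total variation distance $o(1)$.

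Replacing $F_j$ by $f$ changes $\sqrt{B(H)}$ by at most $\|f-F_j\|_2$. By Lemma 6.1 and the choice of $p_j$, the optimal MISE for $f$ at sample size $N_j$ therefore satisfies

$$N_j^{1/(2d)}M^*=o(p_j^{-2/d}).$$

Eq. 6 for $f$ now implies that Eq. 5 holds for $F_j$ with probability at least $3/4-o(1)$. This contradicts the choice of $F_j$. □

A good background has a finite description, so it can be built into an algorithm. Sampling $f_{g,\omega,b}$, running the estimator and applying Lemma 6.2 gives a frequency finder with running time $p^{O(\alpha)}$.

## 7. DECODING LATTICES WITH A FREQUENCY FINDER

**THEOREM 7.1.** *There are absolute constants $C$ and $d_0$ such that, for $d\ge d_0$ and $\alpha\ge1$, a frequency finder with running time $O(p^\alpha)$ gives a quantum algorithm for $4d$-BDD with running time $O(2^{C\alpha n(\log d)/d})$.*

We use two published results. Here $\Lambda^*$ denotes the dual lattice.

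**(B)** [Babai 1986] A vector of $\Lambda$ within $2^{n/2}\operatorname{dist}(t,\Lambda)$ of $t$ can be found in polynomial time.

**(R)** [Regev 2009, Lemma 3.14, with the error bound from its proof] Let $r<\lambda_1(\Lambda)/2$. Suppose that an oracle returns the closest vector of $\Lambda$ to any point within distance $r$ of $\Lambda$. Then a polynomial-time quantum algorithm with this oracle samples $y\in\Lambda^*$ with probability proportional to $e^{-2\pi r^2|y|^2/n}$. The total variation error is $O(2^{-c_1n})$ for an absolute constant $c_1>0$.

We also use the packing bound that at most $(2s+1)^n$ lattice vectors have length at most $s\lambda_1$.

### 7.1 A tower of sublattices

Let $n$ be large. Choose a prime $p$ with $(10d)^{n/d}\le p\le2(10d)^{n/d}$. Put $\Lambda_0=\Lambda$. For $0\le j<n$, let $\Lambda_{j+1}$ be the kernel of a uniformly random homomorphism $\chi_j:\Lambda_j\to\mathbf Z_p^d$.

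The map $\chi_j$ is onto except with probability at most $p^{d-n}$. A nonzero vector of $\Lambda_j$ shorter than $2d\lambda_1(\Lambda_j)$ is not in $p\Lambda_j$, so it lies in the kernel with probability $p^{-d}$. There are at most $(4d+1)^n\le2^{-n}p^d$ such vectors. Hence, with probability $1-o(1)$, all the maps are onto and

$$\lambda_1(\Lambda_j)\ge(2d)^j\lambda_1(\Lambda).$$

Fix such a tower. Since $p^j\Lambda\subset\Lambda_j$, each lattice has a basis of polynomial length.

Set $\rho_j=d^j\rho$. Then $\rho_{j+1}\le\lambda_1(\Lambda_j)/4$. We construct deterministic decoders $D_j$ for $\Lambda_j$ at radius $\rho_j$, in decreasing order of $j$. Since $\rho_n\le2^{-n}\lambda_1(\Lambda_n)$, (B) supplies $D_n$. The decoder $D_0$ solves the original problem.

### 7.2 Dual samples

Suppose that $D_{j+1}$ is available. By (R) we can sample $y\in\Lambda_{j+1}^*$ with $r=\rho_{j+1}$. We treat these samples as exact until § 7.5. Put $G(x)=\exp(-\pi n|x|^2/(2\rho_{j+1}^2))$, and write $G(\mathcal S)$ for the sum of $G$ over a set $\mathcal S$. Poisson summation gives

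$$Ee^{2\pi i\,y\cdot u}=G(u+\Lambda_{j+1})/G(\Lambda_{j+1}).\tag{7}$$

If $|z|\le\rho_j$ and $v\in\Lambda_j\setminus\{0\}$, then $|v+z|\ge|v|/2$. Group the vectors $v$ by the integer part $k$ of $|v|/\lambda_1(\Lambda_j)$. The packing bound yields

$$\sum_{v\in\Lambda_j\setminus\{0\}}G(v+z)\le\sum_{k\ge1}(2k+3)^ne^{-2\pi nk^2}\le2^{-n}.\tag{8}$$

Each $y$ defines a character of $\Lambda_j/\Lambda_{j+1}$. So we can compute the unique $m(y)\in\mathbf Z_p^d$ such that

$$y\cdot v\equiv m(y)\cdot\chi_j(v)/p\pmod1\qquad\text{for all }v\in\Lambda_j.$$

Consider a target $t=v+z$ with $v\in\Lambda_j$ and $|z|\le\rho_j$. We want to find $s=\chi_j(v)$. For $s'\in\mathbf Z_p^d$ define

$$\Psi_t(s')=E\exp\big(2\pi i(y\cdot t-m(y)\cdot s'/p)\big).$$

This is Eq. 7 at $u=t-v'$, for any $v'$ with $\chi_j(v')=s'$. As $s'$ varies, the sets $t-v'+\Lambda_{j+1}$ partition $z+\Lambda_j$, and $z$ lies in the one with $s'=s$. Applying Eq. 8 to the numerators and the denominator gives

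$$\sum_{s'}\big|\Psi_t(s')-G(z)\mathbf 1\{s'=s\}\big|\le2^{1-n}.\tag{9}$$

Since $\ln(10d)\ge\pi$, the main term satisfies

$$1\ge G(z)\ge e^{-\pi n/(2d^2)}\ge p^{-1/(2d)}.\tag{10}$$

### 7.3 Conversion to points on the torus

We try all $6^d$ shifts $s_0\in\lfloor p/5\rfloor\{0,\dots,5\}^d$. For at least one of them, $s+s_0$ has a representative $\omega\in[p/8,3p/8]^d$ modulo $p$. Consider that shift. Put $\eta=p^{-1/(4d)}$, and accept $y$ with probability

$$\tfrac12+\tfrac\eta2\cos\big(2\pi(y\cdot t+m(y)\cdot s_0/p)\big).$$

By Eq. 9 and Fourier inversion on $\mathbf Z_p^d$,

$$E\big[e^{2\pi i\,y\cdot t}\,\mathbf 1\{m(y)=m\}\big]=p^{-d}\big(G(z)e^{2\pi i\,m\cdot s/p}+O(2^{-n})\big).$$

The same identity for the target $0$ gives $\Pr[m(y)=m]=p^{-d}(1+O(2^{-n}))$. The acceptance probability is therefore $\frac12+O(2^{-n})$. An accepted label $m$ has, up to total variation $O(2^{-n})$, the law

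$$p^{-d}\big(1+\eta G(z)\cos(2\pi m\cdot\omega/p)\big).$$

Add to $m/p$ an independent torus variable with the product Fejér density. Its Fourier coefficients are $\kappa(k)=\prod_i(1-2|k_i|/(p+1))_+$, and it can be sampled one coordinate at a time. The support of $\kappa$ contains exactly one representative of each class modulo $p$. Under the displayed law, the sum therefore has density

$$1+b\cos(2\pi\omega\cdot x),\qquad b=\eta\,G(z)\,\kappa(\omega).$$

We have $4^{-d}\le\kappa(\omega)\le1$. By Eq. 10, $(\omega,b)$ is admissible for large $p$.

### 7.4 The decoder

In one *trial* we convert $3p^3$ dual samples for each shift, run the frequency finder on the first $p^3$ accepted points, and subtract the shift from its answer. If $p^32^{-n}\to0$, the resulting candidates include $s$ with probability at least $1/4$.

The decoder $D_j$ performs polynomially many independent trials. It then uses further dual samples to estimate $\operatorname{Re}\Psi_t(s')$ for each candidate, and keeps the candidate $s'$ with the largest estimate. It computes a canonical $v'$ with $\chi_j(v')=s'$ and returns $v'+D_{j+1}(t-v')$. If $s'=s$, then $t-v'$ is within $\rho_j\le\rho_{j+1}$ of $\Lambda_{j+1}$, and the answer is $v$.

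The dual samples do not depend on $t$. We draw them once, together with all coin tosses, and store them. Thus $D_j$ is a deterministic classical circuit, which can serve as the oracle in (R).

### 7.5 Error bounds and computational complexity

The oracle is used in superposition, so $D_j$ must be correct on all its possible inputs at once. Such an input is the original target or a query of (R), minus at most $n$ canonical representatives. Its length is bounded by a polynomial that does not depend on the stored samples. So the possible inputs lie in a fixed set of size $2^P$, with $P$ polynomial in $n$. Only those within $\rho_j$ of $\Lambda_j$ matter.

With $3(P+n)$ trials, the correct $s$ is a candidate for all these inputs except with probability $2^{-n}$. By Hoeffding's inequality, $p\cdot\mathrm{poly}(n)$ further samples estimate $\operatorname{Re}\Psi_t(s')$ within $p^{-1/(2d)}/4$ for all these $t$ and all $p^d$ values of $s'$, again except with probability $2^{-n}$. By Eqs. 9 and 10, the largest estimate is then at $s$.

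The whole tower uses $p^3\,\mathrm{poly}(n)$ dual samples. Choose $d_0\ge13$ so that $3\log_2(10d)/d<\frac12\min(c_1,1)$ for all $d\ge d_0$. Then $p^32^{-n}\to0$, and the accumulated error of (R) is $o(1)$. By induction on the level, all the decoders are correct with probability $1-o(1)$.

Each decoder calls the next one only once. So each has a reversible circuit of size $p^{O(\alpha)}\mathrm{poly}(n)$. Producing all the dual samples costs a further factor $p^3\,\mathrm{poly}(n)$. Since $p\le2(10d)^{n/d}$, the total time is $O(2^{C\alpha n(\log d)/d})$. This proves Theorem 7.1, and with § 6 it proves Theorem 6.1. □

## 8. PROJECTION PURSUIT

Raykar and Duraiswami [2005] also used fast summation to speed up local optimization of an entropy index over projections. Our reduction limits what global optimization can achieve. For a unit vector $u$, let $J(u)$ be the relative entropy of $u\cdot X$ with respect to the normal density $e^{-\pi z^2}$. Let $X$ have density proportional to

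$$e^{-\pi|x|^2}\big(1+b\cos(2\pi\omega\cdot x)\big).$$

This distribution is normal in all directions orthogonal to $\omega$.

**COROLLARY 8.1.** *Assume (L), and let $d\ge d_0$ and $\alpha\ge1$. Suppose that an algorithm takes $N=p^2$ observations of $X$ and runs in time $O(N^\alpha)$. Suppose that, for all large primes $p$ and all admissible pairs, it finds with probability at least $1/2$ a direction with $J(u)\ge N^{-1}\max J$. Then $\alpha\ge cd/\log d$, where $c>0$ depends only on $c_0$.*

PROOF. Accept a torus point $x$ with probability proportional to $\sum_je^{-\pi|x+j|^2}$, and lift it to $x+j$ with these weights. This produces $N$ observations of $X$ from $O(N)$ torus points, with probability $1-o(1)$.

Let $\omega_\perp$ be the component of $\omega$ orthogonal to $u$. The density of $u\cdot X$ is proportional to

$$e^{-\pi z^2}\big(1+be^{-\pi|\omega_\perp|^2}\cos(2\pi(\omega\cdot u)z)\big).$$

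Its ratio to the normal density lies in $[1/2,2]$, so $J(u)$ is comparable to the $\chi^2$ divergence. Hence $J(u)\le Cb^2e^{-2\pi|\omega_\perp|^2}$, while $J(\omega/|\omega|)\ge b^2/C$.

A successful direction thus has $|\omega_\perp|=O(\sqrt{\log N})$. This leaves $\widetilde O(p)$ integer candidates $\omega'$ in $[p/8,3p/8]^d$. On unused torus points, $\cos(2\pi\omega'\cdot x)$ has mean $b/2$ if $\omega'=\omega$ and mean zero otherwise, so averaging identifies $\omega$. We have built a frequency finder, and Theorem 7.1 applies. □

## 9. CONCLUSIONS

Near-linear optimal bandwidth selection extends from the line to full matrices in the plane, for every square-integrable density. Under Hypothesis (L) it does not extend to all fixed dimensions. For large $d$ the best exponent then lies between $cd/\log d$ and $d$, and the lower bound cannot be avoided by using a different kind of estimator.

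The hard densities are Hölder continuous with a small exponent, so the lower bound does not apply to selectors designed only for smooth densities. We have not made $d_0$ explicit, and the complexity for $d=3$ is open, as is the factor $\log d$. The logarithmic factors in the planar algorithm are large and have not been optimized, and we make no claim about its speed at practical sample sizes.

## 10. APPENDIX 1: PROOF OF LEMMA 2.2

For $t\ge1$ and $x\ge0$, concavity gives $1-e^{-tx}\le t(1-e^{-x})$. This proves the bound on $B$. If also $H\succeq H'/t$, then $V(H)\le t^{d/2}V(H')$, which completes (a).

For $H=N^{-1/d}I$ we have $V\to0$, and $B\to0$ by dominated convergence. Hence $A^*\to0$. Next, $|\mathcal Ff|\ge1/2$ on a ball about the origin, and $\xi^TH\xi\ge\|H\|(\xi\cdot u)^2$ for a leading unit eigenvector $u$. Therefore

$$B(H)\ge c\min(1,\|H\|)^2,\qquad V(H)\ge c\|H\|^{-d/2}/N.$$

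Minimizing the sum over $\|H\|$ gives (b). Finally, $A(H)\le2A^*=o(1)$ forces $\|H\|=o(1)$ and $(\det H)^{-1/2}=o(N)$, which gives (c). □

## 11. APPENDIX 2: PROOF OF LEMMA 3.1

Let $n_0\asymp N/L^2$ be the block size, and let $X,X'$ be independent with density $f$. The variance formula for a U-statistic gives

$$\operatorname{Var}U_t(w)\le\frac4{n_0}\int(\check w*f)^2f+\frac2{n_0(n_0-1)}E\,\check w(X-X')^2.$$

The density of $X-X'$ is at most $R$, so the last expectation is at most $R\|w\|_2^2$. The Cauchy–Schwarz, Hausdorff–Young and Hölder inequalities give, in turn,

$$\int(\check w*f)^2f\le\sqrt R\,\|\check w*f\|_4^2\le\sqrt R\,\|w\,\mathcal Ff\|_{4/3}^2\le\sqrt R\,\|w\|_2\,\Phi(|w|).$$

Thus $\operatorname{Var}U_t(w)\le C(\sigma(w)^2+\sigma(w)\Phi(|w|))$. By Chebyshev's inequality, each block satisfies Eq. 1 with probability at least $9/10$. The blocks are independent, so a majority fail with probability $e^{-\Omega(L^2)}$. A union bound over the family completes the proof. □
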